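# Huge-scale subgradient methods without a tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov proved that a switching subgradient method solves convex problems with a uniformly sparse block operator at an iteration cost logarithmic in the number of constraints. His proof keeps the largest constraint value in a binary tree. We give a shorter proof of this complexity bound by letting the method take any sufficiently violated constraint from an unordered list. The tree, half of the sparsity assumptions and the logarithm disappear, and the bound on the number of iterations is unchanged.

This works for arbitrary blocks if the Lipschitz constant bounds every constraint. It works with the Lipschitz constant of their maximum alone if the height of each block is at most a constant multiple of its width. The same two lemmas give Nesterov's bounds for his original method with neither restriction. There the tree remains, and the logarithm is unavoidable in the comparison model.

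**Keywords:** Nonsmooth convex optimization, switching subgradient methods, sparse updates, complexity bounds.

## 1 Introduction

**Motivation.** When a problem is so large that one pass over its variables is expensive, an iteration must touch only a small part of the data. Nesterov [8] showed how to achieve this for the problem

$$
\min_{x\in Q}\{f(x):\ g(x)\le 0\},\qquad f=F_0,\quad g=\max_{1\le i<m}F_i,\quad F_i(x)=f_i(A_ix-b^i). \tag{1.1}
$$

Here the $f_i$ are simple convex functions, $Q=Q_1\times\dots\times Q_n$ is a product of simple convex sets, and $A_0,\dots,A_{m-1}$ are the block rows of a sparse matrix $A\in R^{M\times N}$.

His main result consists of Theorems 2 and 3 of [8]. Let $z$ be feasible, $h>0$, and let $L(f)$, $L(g)$ bound the subgradients of $f$, $g$ on $Q$. Then any number $K>\|x_0-z\|^2/h^2$ of iterations of a switching subgradient method gives a point $\bar x\in Q$ with

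$$
f(\bar x)-f(z)\le hL(f),\qquad g(\bar x)\le hL(g). \tag{1.2}
$$

If $A$ is uniformly filled with constant $c_u$, the cost of each iteration is of the order

$$
c_u^2\left[\gamma^2MN+\gamma_b^2\,mn\log_2m\right], \tag{1.3}
$$

where $\gamma$ and $\gamma_b$ are the fractions of stored entries and of nonzero blocks in $A$. The second term pays for a tree that tracks the maximum defining $g$. The later accounts [4, 5] keep this logarithmic cost.

Our simplification is to stop computing $g$. The convergence proof needs only some constraint that exceeds its tolerance, or the knowledge that none does. Whether a constraint exceeds its tolerance depends on its own residual alone, so an unordered list is enough. Table 1 shows what we prove.

| Method | Blocks | Subgradient bound on $Q$ for | Iteration cost | Theorem |
|---|---|---|---|---|
| List, fixed tolerance | arbitrary | every $F_i$ | first term of (1.3) | 2(a) |
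| List, scaled tolerance | height $=O(\text{width})$ | $f$ and $g$ | first term of (1.3) | 2(b) |
| Original method of [8] | arbitrary | $f$ and $g$ | (1.3) | 1 and 3 |

**Table 1.** Results for uniformly filled matrices.

The ingredients are known. Switching steps go back to Polyak [10], and the sparse update of residuals is from [8]. Steps along an arbitrary violated constraint were analyzed by Stonyakin et al. [12] for fixed tolerances, and by Ivanova et al. [6] for scaled ones. Our Lemma 2 is the classical distance argument for relaxation methods [1], and a similar argument for a switching scheme appears in [7, Theorem 3.2.3]. Lists of residuals above a threshold are used in the push algorithm for PageRank [2], and related selectable sets in Kaczmarz methods [9, 13]. Our contribution is to combine these ideas into a proof of the bounds (1.2), (1.3) that needs no tree. We are not aware of an earlier proof of this kind.

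**Contents.** Sections 2 and 3 each prove one lemma, on the cost of a step and on the number of steps. Section 3 also derives the convergence theorem of [8]. Section 4 gives the proof without a tree. Section 5 bounds the cost of the original method. Section 6 derives the two remaining theorems of [8], and Section 7 compares the proofs. No result from the literature is used.

**Notation.** Norms are Euclidean, and $\pi_Q$ is the projection onto $Q$. The matrix $A$ has $mn$ blocks $A_{i,j}\in R^{r_i\times q_j}$, with $m\ge2$ and no zero block row or block column. We count the objective row $A_0$ among the $m$ block rows, since the proof in [8] also applies the filling condition to it. Nonzero blocks are stored as dense matrices, accessible by rows and by columns. If there are $p(A)$ stored entries and $p_b(A)$ nonzero blocks, then $\gamma=p(A)/(MN)$ and $\gamma_b=p_b(A)/(mn)$.

As in [8], the value and a subgradient of the convex function $f_i:R^{r_i}\to R$ cost $O(r_i)$ operations. The projection of a block $x^j$ onto the closed convex set $Q_j\subseteq R^{q_j}$ costs $O(q_j)$ operations. We put $F_i'(x)=A_i^Tf_i'(A_ix-b^i)$, and $g'(x)=F_i'(x)$ for an index $i\geq 1$ with $F_i(x)=g(x)$. Problem (1.1) is assumed feasible, and $x_0\in Q$.

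## 2 The cost of a sparse step

The uniform filling condition [8, (5.7)] has two halves:

$$
\text{each row of } A \text{ has at most } c_u\gamma N \text{ stored entries, each column at most } c_u\gamma M; \tag{2.1}
$$

$$
\text{each block row has at most } c_u\gamma_b n \text{ nonzero blocks, each block column at most } c_u\gamma_b m. \tag{2.2}
$$

For a block row $i$, define

$$
B_i=\{(l,j):\ A_{i,j}\ne0,\ A_{l,j}\ne0\},\qquad W_i=\sum_{(l,j)\in B_i}r_lq_j .
$$

Thus $W_i$ counts the stored entries in the columns used by $A_i$. Under (2.1) there are at most $c_u\gamma N$ such columns, with at most $c_u\gamma M$ entries each. Hence

$$
W_i\le c_u^2\gamma^2MN. \tag{2.3}
$$

**Lemma 1** *Let $x\in Q$, the residual $u=Ax-b$ and the values $F_l(x)$ be stored. Then $s=F_i'(x)$ and $\|s\|$ can be computed, and all stored data updated to the point $x_+=\pi_Q(x-ts)$ for a given $t$, in $O(W_i)$ operations.*

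**Proof:**
The block $s^j=A_{i,j}^Tf_i'(u^i)$ vanishes unless $A_{i,j}\ne0$. Since $Q$ is a product, only these blocks of $x$ change. Computing them, together with $s$ and $\|s\|$, costs $O(r_iq_j)$ for each $(i,j)\in B_i$. Then, for each $(l,j)\in B_i$, perform

$$
u^l:=u^l+A_{l,j}(x_+^j-x^j)\quad\text{and recompute } f_l(u^l), \tag{2.4}
$$

at a cost of $O(r_lq_j)$. □

## 3 Switching subgradient steps

In this section $Q$ is any closed convex set, and $f$, $g$ are any convex functions subdifferentiable on $Q$. All our deterministic methods make steps of the form

$$
x_{k+1}=\pi_Q\Big(x_k-\frac{\theta_k}{\|s_k\|^2}\,s_k\Big), \tag{3.1}
$$

where $\theta_k>0$ and $s_k\ne0$ is a subgradient of a convex function $\varphi_k$ at $x_k$.

Suppose that $z\in Q$ and $\varphi_k(x_k)-\varphi_k(z)\ge\theta_k$. Then $\langle s_k,x_k-z\rangle\ge\theta_k$. Since the projection does not increase the distance to $z$, expanding the square gives

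$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac{\theta_k^2}{\|s_k\|^2}. \tag{3.2}
$$

We use two kinds of steps. In an *objective step*, $\varphi_k=f$. In a *constraint step*, $\varphi_k\le g$ on $Q$ and $\varphi_k(x_k)\ge\theta_k$.

**Lemma 2** *Let $z$ be feasible, $h>0$ and $K>\|x_0-z\|^2/h^2$. Assume that each of the first $K$ steps is of one of these kinds and has $\theta_k\ge h\|s_k\|$. Then one of them is an objective step with $f(x_k)-f(z)<\theta_k$.*

**Proof:**
By (3.2), each step with $\varphi_k(x_k)-\varphi_k(z)\ge\theta_k$ lowers $\|x_k-z\|^2$ by at least $h^2$. Hence some step $k<K$ violates this inequality. A constraint step cannot violate it, because $\varphi_k(z)\le g(z)\le0$. □

Zero subgradients cause no difficulty in the methods below. They cannot occur in a constraint step, where $\varphi_k(x_k)>0\ge\varphi_k(z)$. If $f'(x_k)=0$ at an objective step, then $f(x_k)\le f(z)$. We then stop and count $k$ as an objective step, and all our conclusions hold.

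The original method [8, (4.9)] is (3.1) with the choice

$$
(\varphi_k,\theta_k)=\begin{cases}(g,\ g(x_k)),&\text{if } g(x_k)>h\|g'(x_k)\|,\\[2pt] (f,\ h\|f'(x_k)\|),&\text{otherwise.}\end{cases} \tag{3.3}
$$

Denote by $\mathcal F$ the set of objective steps among the first $K$.

**Theorem 1** ([8, Theorem 2]) *Let $z$ be feasible and $K>\|x_0-z\|^2/h^2$. Then method (3.3) has $\mathcal F\ne\emptyset$, and*

$$
\min_{k\in\mathcal F}f(x_k)-f(z)\le h\max_{k\in\mathcal F}\|f'(x_k)\|,\qquad 
\max_{k\in\mathcal F}g(x_k)\le h\max_{k\in\mathcal F}\|g'(x_k)\|. \tag{3.4}
$$

**Proof:**
Lemma 2 gives $\mathcal F\ne\emptyset$ and the first inequality. The second follows from the test in (3.3). □

In particular, (1.2) holds for the point $\bar x$ with the least value of $f$ among $x_k$, $k\in\mathcal F$.

In the discussion paper [8], the last maximum in (3.4) is printed over $k\notin\mathcal F$. This is a misprint. For $Q=R$, $h=1$, $f(x)=|x+\frac32|$ and $g(x)=\max\{x,-10x-10\}$, consider the iterates $\frac32,0,-1,-2,-1,-2,\dots$ The only constraint step has $|g'|=1$, while $g(-2)=10$.

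## 4 Solving huge-scale problems without a tree

Return to problem (1.1). Give each function $F_i$ a tolerance $\tau_i$, by one of the rules

$$
\text{(a)}\quad \tau_i(x)=\epsilon>0,\qquad\qquad \text{(b)}\quad \tau_i(x)=h\|F_i'(x)\|,\quad h>0.
$$

Consider the following method.

> **For** $k=0,\dots,K-1$ **iterate:**
>
> 1. Take any $i$ from $V=\{l\ge1:\ F_l(x_k)>\tau_l(x_k)\}$, or $i=0$ if $V$ is empty.
> 2. Make step (3.1) with $s_k=F_i'(x_k)$ and $\theta_k=\tau_i(x_k)$.
>
> (4.1)

The steps with $i=0$ are objective steps, and the others are constraint steps. Define $\mathcal F$ and $\bar x$ as in Section 3.

**Theorem 2** *Let $z$ be feasible and let $A$ satisfy (2.1).*

*(a) Assume that $\|F_i'(x)\|\le L$ for all $x\in Q$ and $0\le i<m$. If $K>L^2\|x_0-z\|^2/\epsilon^2$, then method (4.1) with rule (a) has $\mathcal F\neq\emptyset$ and*

$$
f(\bar x)-f(z)\le\epsilon,\qquad g(\bar x)\le\epsilon .
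$$

*(b) Assume that $r_i=O(q_j)$ for all nonzero blocks $A_{i,j}$. If $K>\|x_0-z\|^2/h^2$, then method (4.1) with rule (b) has $\mathcal F\ne\emptyset$ and satisfies (3.4).*

*In both cases, after initialization, every iteration costs $O(c_u^2\gamma^2MN)$ operations.*

**Proof:**
Lemma 2, with $h=\epsilon/L$ in case (a), gives $\mathcal F\ne\emptyset$ and the bound for $f$. For $k\in\mathcal F$ the set $V$ is empty. Hence the active constraint is within its tolerance, which is the bound for $g$.

Keep $V$ as a doubly linked list, with a pointer from each index to its cell. After each update (2.4) with $l\geq 1$, test $f_l(u^l)>\tau_l$, and insert or delete $l$ if necessary. In case (a) this takes $O(1)$ operations. In case (b), store the matrices $A_lA_l^T$ in advance. Then $\tau_l^2=h^2\langle A_lA_l^Tv,v\rangle$ with $v=f_l'(u^l)$, which costs $O(r_l^2)=O(r_lq_j)$. Lemma 1 and (2.3) finish the proof. □

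Initialization costs $O(p(A))$ operations in case (a). In case (b) the matrices $A_lA_l^T$ increase this by a factor of at most $O(\max_l r_l)$. To return $\bar x$ without copying long vectors, record its iteration number and repeat the run up to that number. This at most doubles the work.

Rule (a) does not require knowing $L$ to make a step. Its hypothesis holds whenever $f$ and $g$ are $L$-Lipschitz on the whole space. Indeed, for $i\ge1$, $s=F_i'(x)$ and $t>0$,

$$
F_i(x)+t\|s\|^2\le g(x+ts)\le g(x)+tL\|s\|,
$$

and $t\to\infty$ gives $\|s\|\le L$. The hypothesis of (b) holds, for example, for scalar constraints and for square blocks.

## 5 Keeping the exact maximum

Method (3.3) needs an active index at every point. For this we use the tree of [8], written as an array.

**Theorem 3** ([8, Theorem 3]) *Let $A$ satisfy (2.1) and (2.2), with arbitrary block sizes. After initialization, an iteration of method (3.3) on problem (1.1) costs $O(C)$ operations, where*

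$$
C=\max_i\big(W_i+|B_i|\log_2m\big)\le c_u^2\left[\gamma^2MN+\gamma_b^2\,mn\log_2m\right].
$$

The expression under the maximum is the cost [8, (5.6)] of a step along block row $i$.

**Proof:**
Store the pairs $w_m=(-\infty,0)$ and $w_{m+l}=(F_l(x),l)$ for $1\le l<m$. For $1\le v<m$, let $w_v$ be the lexicographic maximum of $w_{2v}$ and $w_{2v+1}$. Then $w_1$ gives $g(x)$ and an active index.

After an update (2.4) changes $w_v$, it suffices to recompute the entries numbered $\lfloor v/2\rfloor,\lfloor v/4\rfloor,\dots,1$. There are at most $\lceil\log_2m\rceil$ of them. By Lemma 1, the test in (3.3) and the step therefore cost $O(C)$.

Finally, $W_i$ is bounded by (2.3), and $|B_i|\le(c_u\gamma_bn)(c_u\gamma_bm)$ by (2.2). □

For this method the logarithm cannot be removed in the comparison model. Take $Q=R^m$, $x_0=0$, $f(x)=|x^m|$, and $F_l(x)=c_l-x^l$ for $1\le l<m$, with distinct numbers $c_l>h$. The matrix has one entry in each row and column. The first $m-1$ steps of (3.3) visit the constraints in decreasing order of $c_l$, so they sort these numbers. This requires $\log_2((m-1)!)$ comparisons in the worst case. Method (4.1) makes its first $m-1$ steps in $O(m)$ operations in total.

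## 6 Random block steps

The other two theorems of [8] also follow from (3.2). Let a closed convex function $g$, with subgradients bounded by $L$ on $Q$, attain its known minimum $g^*$ over $Q$ on a set $X_*\neq\emptyset$. Let $T(x)$ be Polyak's step [11], that is, step (3.1) from $x$ with $\varphi=g$ and $\theta=g(x)-g^*$. Put $T(x)=x$ if $g(x)=g^*$.

Assume that $g'(x)$ vanishes outside a nonempty set $J(x)$ of at most $r$ blocks. To obtain $x_{k+1}$, draw $j$ uniformly from $J(x_k)$ and replace the block $x_k^j$ by $T(x_k)^j$. Denote $g_k^*=\min_{0\le l\le k}g(x_l)$.

**Theorem 4** ([8, Theorem 4]) *For all $z\in X_*$ and $k\ge0$,*

$$
\mathcal E\|x_k-z\|^2\le\|x_0-z\|^2,\qquad \mathcal E(g_k^*-g^*)^2\le\frac{rL^2\|x_0-z\|^2}{k+1},
$$

*where $\mathcal E$ denotes expectation.*

**Proof:**
The squared distance is a sum over blocks, and $T(x_k)$ agrees with $x_k$ outside $J(x_k)$. Hence, by (3.2),

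$$
\mathcal E\big(\|x_{k+1}-z\|^2\mid x_k\big)-\|x_k-z\|^2=\frac{\|T(x_k)-z\|^2-\|x_k-z\|^2}{|J(x_k)|}\le-\frac{(g(x_k)-g^*)^2}{rL^2}.
$$

Take expectations and sum over the iterations. □

With a single block and $r=1$, the method is deterministic, and $L$ can be replaced by $\max_{l\le k}\|g'(x_l)\|$. The same sum shows that $g(x_k)\to g^*$, so the bounded sequence $\{x_k\}$ has a limit point in $X_*$. The distance to this point never increases, so the whole sequence converges to it. This is [8, Theorem 1].

## 7 Discussion

The proof of Theorem 2 consists of one count of matrix entries, one distance inequality and a list. The convergence proofs in [3, 6, 8, 12] add two families of inequalities, divide by the number or total weight of the objective steps, and must check that this quantity is positive. Lemma 2 avoids these operations. The cost analysis in [8] also needs the tree, condition (2.2) and a second count over blocks, none of which enters Theorem 2. When rows and columns have at most $d$ entries and blocks are scalar, the iteration cost falls from $O(d^2\log m)$ to $O(d^2)$.

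Theorem 2 changes the selection rule, and the sorting example shows that some change is needed to remove the logarithm in the comparison model. It also leaves out one case: blocks much taller than they are wide, combined with inactive constraints that are steeper on $Q$ than $g$ itself. In that case part (a) gives a larger Lipschitz constant than (1.2). Theorems 1 and 3 cover this case with the original bounds, but only their convergence argument is essentially shorter than in [8]. We do not know whether the tree can be avoided there as well.
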